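# Optimal Mistake Bounds for Learning Node Thresholds in Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner knows the graph of a threshold dynamical system but not its thresholds, and must predict each transition before seeing it. How many mistakes does a given graph force? We give an efficiently computable formula in terms of the distances between neighborhoods. For a graph with $n$ nodes, its additive error is $O(n)$ when adjacent nodes have comparable degrees and $O(n\log\log n)$ in general, and the latter error does occur. A simple bisection learner attains the formula on every graph, and randomization halves it. Among $d$-regular graphs, the coefficient of $n\log_2 d$ is $0$ for cliques and $k/(k+1)$ for $k$-dimensional lattices. For random graphs of density at most $1/2$, it is $1$.

## 1. Introduction

Threshold rules are a standard model for the spread of behavior through a population (Granovetter, 1978). In a threshold **synchronous dynamical system** (SyDS), a node enters state 1 when enough nodes in its closed neighborhood are in state 1. Adiga et al. (2019) studied PAC learning of the thresholds on a known graph with $n$ nodes and average degree $d_{\rm avg}$. Their upper bound on the sample complexity grows as $n\log(d_{\rm avg}+3)$, and their lower bound grows as $n$. They also found that the complete graph does not need the logarithmic factor, although it has the most threshold assignments. Later, Qiu et al. (2024a) showed that the Natarajan dimension of the class of successor maps is $n$ for every graph. This dimension therefore does not distinguish one network from another.

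We ask what happens when the configurations arrive in an arbitrary order and each successor must be predicted before it is revealed. Let $\mathrm{MB}(G)$ be the least number of mistakes that a learner can guarantee on the graph $G$. The results above, together with the halving algorithm, give
$$n\le \mathrm{MB}(G)\le n\log(d_{\rm avg}+3).$$
We know of no earlier work that locates $\mathrm{MB}(G)$ in this range.

The learner is running $n$ binary searches, one for each threshold. An adversary would like to advance them one at a time, but a configuration that tests one node may test many others. We show that the effect of this interference is captured by one number per node.

Define the distance between two nodes as the size of the symmetric difference of their closed neighborhoods. The **resolution** $r_v$ of a node $v$ of degree $d(v)$ is the largest integer $r$ such that
$$r\cdot\#\{\text{nodes at distance less than } r \text{ from } v\}\le d(v)+1 .$$
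Let $\Phi(G)=\sum_v\log r_v$. All logarithms are to base 2.

**Summary of results.**

1. **Upper bound**: An efficient learner that always predicts with a threshold assignment makes at most $\Phi(G)+4n$ mistakes on every graph (Theorem 1).

2. **Lower bound**: Every graph has $\mathrm{MB}(G)\ge\Phi(G)-O(n\log\log n)$. The error is $O(n)$ when the degrees of adjacent nodes differ by a bounded factor (Theorem 2). In particular, every regular graph satisfies
$$\Phi(G)-12n\le \mathrm{MB}(G)\le\Phi(G)+4n .$$
The $n\log\log n$ error is attained by some irregular graphs (Theorem 3).

3. **Other learning models**: The optimal expected number of mistakes of a randomized learner is $\Phi(G)/2$, with errors of the same order (Theorem 4). Our lower bound also holds for the positive and negative examples of Adiga et al. (2019), where the number of mistakes can be larger by a factor of order $\log n$ (Theorem 5).

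4. **Network structure**: On $k$-dimensional lattices of degree $d$, we obtain $\mathrm{MB}=\frac{k}{k+1}\,n\log d\pm O_k(n)$. On the random graph $G(n,p)$, we obtain $n\log(np(1-p))\pm O(n)$, provided that $np(1-p)$ is at least a large multiple of $\log n$ (Theorem 6).

**Related work.** Adiga et al. (2017) infer thresholds from given observations. Adiga et al. (2018) let the learner choose the configurations, so that testing many nodes at once is an advantage it can seek. PAC learning with an unknown graph is studied by Qiu et al. (2024b) and Chistikov et al. (2026).

The mistake-bound model is due to Littlestone (1988). By Daniely et al. (2015), $\mathrm{MB}(G)$ equals the multiclass Littlestone dimension of the class of successor maps, so our results estimate that dimension for every graph. Raman et al. (2024) give general characterizations of prediction along a single trajectory. Chen & Maass (1994) study simultaneous binary searches in the online learning of boxes. There the coordinates of an example can be chosen independently, whereas here the graph couples them.

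A radius that balances the population of a ball against a cost, and the greedy choice of centers in Lemma 1, come from facility location (Mettu & Plaxton, 2003). Bădoiu et al. (2005) showed that the sum of these radii approximates the optimal facility location cost. Theorem 3 uses a quantitative form, due to Dodos & Karamanlis (2023), of the forbidden intersection theorem of Frankl & Rödl (1987).

## 2. Preliminaries

**The dynamical system model.** Let $G(V,E)$ be an undirected graph with $|V|=n$. We write $N_v$ for the closed neighborhood of $v$ and put $D_v=|N_v|=d(v)+1$. A **configuration** is identified with the set $C\subseteq V$ of nodes in state 1, and $\mathrm{score}(C,v)=|C\cap N_v|$. Each node has a threshold $t_v\in\{0,\dots,D_v+1\}$. The **successor** of $C$ is $\{v:\mathrm{score}(C,v)\ge t_v\}$.

**The mistake-bound model.** In each round the learner receives a configuration, predicts its successor, and then sees the true successor. The learner *errs at* $v$ if it predicts the wrong state for $v$. A round is a **mistake** if the learner errs at one or more nodes.

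The quantity $\mathrm{MB}(G)$ is the minimum, over deterministic learners, of the maximum number of mistakes over all threshold assignments and all sequences of configurations. Learners may predict arbitrary configurations and use unlimited computation.

**Graph parameters.** Let $\rho(u,v)=|N_u\triangle N_v|$, which is a pseudometric on $V$, and let $B(v,x)=\{u:\rho(u,v)<x\}$. Then
$$r_v=\max\{r\in\mathbb Z_{\ge1}: r\,|B(v,r)|\le D_v\}.$$
The value $r=1$ qualifies, because $N_u=N_v$ implies $u\in N_v$. Thus $1\le r_v\le D_v$, and
$$|B(v,r_v)|\le \frac{D_v}{r_v},\qquad |B(v,r_v+1)|\ge \frac{D_v+1}{r_v+1}. \tag{1}$$
We measure local irregularity by
$$\varphi_v=\frac1{D_v^2}\sum_{u\in N_v}D_u,\qquad \Lambda(G)=\sum_v\log\log(4+\varphi_v).$$
Here $\varphi_v$ is the average of $D_u/D_v$ over $u\in N_v$. It equals 1 in a regular graph and never exceeds $n$.

**Example:** Place 100 nodes on a ring and join each to the 12 nearest nodes on either side. Then $D_v=25$, and nodes that are $j\le 25$ positions apart have distance $2j$. Since $|B(v,5)|=|B(v,6)|=5$, we get $r_v=5$. Four disjoint copies of $K_{25}$ have the same size and degrees, but there $r_v=1$.

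## 3. Bounds on the Number of Mistakes

**Upper bound.** The learner keeps the range of thresholds consistent with the observations, as in Adiga et al. (2017; 2019), and predicts with the midpoint. It does not need to compute the resolutions.

> **Algorithm 1** The bisection learner.
>
> Set $\mathrm{lo}_v=-1$ and $\mathrm{hi}_v=D_v+1$ for all $v$. On receiving a configuration $C$:
>
> 1. Predict the successor of $C$ under the thresholds $\lceil(\mathrm{lo}_v+\mathrm{hi}_v)/2\rceil$.
> 2. For each $v$ in the true successor, set $\mathrm{hi}_v\leftarrow\min\{\mathrm{hi}_v,\mathrm{score}(C,v)\}$.
> 3. For each other $v$, set $\mathrm{lo}_v\leftarrow\max\{\mathrm{lo}_v,\mathrm{score}(C,v)\}$.

A round takes $O(n+|E|)$ arithmetic operations. We always have $\mathrm{lo}_v<t_v\le \mathrm{hi}_v$, so the **width** $\omega_v=\mathrm{hi}_v-\mathrm{lo}_v$ is a positive integer. It never increases.

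**Theorem 1.** *On every graph $G$, Algorithm 1 makes at most $\Phi(G)+4n$ mistakes.*

The proof rests on two lemmas.

**Lemma 1.** *In any sequence of configurations, one can mark at most $n$ rounds so that the following holds. If $C$ is presented in an unmarked round, then for each node $v$ some earlier configuration $C'$ satisfies*
$$|\mathrm{score}(C,v)-\mathrm{score}(C',v)|\le 3r_v .$$

**Proof:** Scan the nodes in nondecreasing order of resolution. Make $z$ a *center* if its ball $B(z,r_z+1)$ is disjoint from the corresponding balls of all earlier centers. Every node $v$ then has a center $z$, possibly $v$ itself, with $r_z\le r_v$ and $\rho(v,z)\le r_v+r_z\le2r_v$.

For each center $z$, divide $\{0,\dots,D_z\}$ into $\lceil (D_z+1)/(r_z+1)\rceil$ blocks of at most $r_z+1$ consecutive integers. By (1), the number of blocks is at most $|B(z,r_z+1)|$. These balls are disjoint, so there are at most $n$ blocks in all. Mark a round if the score of some center enters one of that center's blocks for the first time.

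Let $C$ be presented in an unmarked round, and let $z$ be the center of $v$. Some earlier $C'$ gave $z$ a score in the same block. Using indicator vectors, we have
$$\mathrm{score}(C,v)-\mathrm{score}(C',v)=\langle \mathbf 1_{N_z},\mathbf 1_C-\mathbf 1_{C'}\rangle+\langle \mathbf 1_{N_v}-\mathbf 1_{N_z},\mathbf 1_C-\mathbf 1_{C'}\rangle .$$
The two terms have absolute values at most $r_z$ and $\rho(v,z)$, and these add up to at most $3r_v$. □

**Lemma 2.** *Let $s$ be the score of $v$ in the current round, and let $\mu=\min\{s-\mathrm{lo}_v,\mathrm{hi}_v-s\}$, computed before the update.*

*(i) We have $\mu\le\omega_v/2$, and $\mu\le|s-s'|$ for every earlier score $s'$ of $v$.*

*(ii) If Algorithm 1 errs at $v$, then $\mathrm{lo}_v<s<\mathrm{hi}_v$ and the new width is $\mu$.*

**Proof:** The two numbers in the minimum add up to $\omega_v$. By the update rule, every earlier score is at most $\mathrm{lo}_v$ or at least $\mathrm{hi}_v$. This gives (i).

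For (ii), let $m=(\mathrm{lo}_v+\mathrm{hi}_v)/2$. A wrong prediction of 1 means $m\le s<t_v\le\mathrm{hi}_v$, and the new width is $\mathrm{hi}_v-s=\mu$. A wrong prediction of 0 means $\mathrm{lo}_v<t_v\le s<m$, and the new width is $s-\mathrm{lo}_v=\mu$. □

**Proof of Theorem 1:** Marked rounds contribute at most $n$ mistakes. By Lemmas 1 and 2, the first error at $v$ in an unmarked round leaves a width of at most $3r_v$. Every later error at $v$ at least halves the width. The number of mistakes is therefore at most
$$n+\sum_v\big(1+\log(3r_v)\big)\le\Phi(G)+4n. \qquad\square$$

**Lower bound.** The next theorem shows that no learner does much better on any graph.

**Theorem 2.** *For every graph $G$,*
$$\mathrm{MB}(G)\ge\Phi(G)-\Lambda(G)-10n .$$

The adversary will run one binary search at a time, keeping each waiting node below its threshold.

**Definition 1.** A **schedule** consists of a total order $\prec$ on $V$ and a set $S_v\subseteq N_v$ for each node $v$. Put $a_v=|S_v|$. The **clearance** of $v$ is
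$$g_v=\max\Big\{0,\ \min\Big(D_v-a_v,\ \min_{w\succ v}\big(a_w-|S_v\cap N_w|\big)\Big)\Big\},$$
where an empty minimum is $+\infty$. Let $k_v=\lfloor\log(g_v+1)\rfloor$. The **value** of the schedule is $\sum_vk_v$.

**Lemma 3.** *Given a schedule of value $K$, an adversary can play $K$ rounds as follows. In each round it presents a configuration and may announce either of two successors, which differ at exactly one node. Every resulting sequence of answers is consistent with some threshold assignment. In particular, $\mathrm{MB}(G)\ge K$.*

**Proof:** Restrict $t_v$ to $\{a_v+1,\dots,a_v+2^{k_v}\}$. These values are legal because $2^{k_v}\le g_v+1\le D_v-a_v+1$.

Treat the nodes in the order $\prec$. For node $v$, run a $k_v$-step binary search on its range. Each step asks whether $t_v\le a_v+j$ for some $1\le j\le g_v$, and it does so by presenting $S_v$ together with $j$ further nodes of $N_v$.

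The thresholds of the nodes before $v$ are already fixed, so their next states are determined. A node $w\succ v$ has score at most
$$|S_v\cap N_w|+g_v\le a_w<t_w,$$
so its next state is 0 for every threshold in its range. Only the state of $v$ is undetermined, and either answer keeps half of the candidates for $t_v$. The adversary forces a mistake by announcing a successor that the learner did not predict. □

We choose a schedule at random. Independently for each node $v$, draw $a_v$ uniformly from
$$\{\lceil D_v/2\rceil,\dots,\lceil D_v/2\rceil+\lfloor D_v/4\rfloor\},$$
and let $S_v$ be a uniformly random subset of $N_v$ of size $a_v$. Each value of $a_v$ has probability at most $4/D_v$. Order the nodes by increasing **key**
$$b_v=a_v-D_v/4,$$
breaking ties arbitrarily. As the next proof shows, the term $D_v/4$ gives a waiting node a margin proportional to its distance from $v$, even when one of the two neighborhoods contains the other.

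**Lemma 4.** *Suppose that $r_v\ge512\log(4+\varphi_v)$. For every integer $h$ with $1\le h\le r_v/8$,*
$$\Pr[g_v<h]\le 256\,h/r_v .$$

**Proof:** Write $r=r_v$, $D=D_v$ and $\varphi=\varphi_v$. We have $D\ge r\ge1024$ and $D-a_v\ge D/4-1/2\ge h$. Say that a node $w\ne v$ *blocks* $v$ if
$$b_w\ge b_v\quad\text{and}\quad a_w-|S_v\cap N_w|<h .$$
If $g_v<h$, then some node blocks $v$.

We first limit the possible blockers. If $w$ blocks $v$, then $D_w\ge a_w\ge b_w\ge b_v\ge D/4$, and hence $|N_v\cap N_w|>a_w-h\ge D/8$. So $w$ belongs to the fixed set
$$W=\{w\ne v: D_w\ge D/4,\ |N_v\cap N_w|\ge D/8\}.$$
Since $\sum_{w\in V}|N_v\cap N_w|=\sum_{u\in N_v}D_u=\varphi D^2$, we have
$$|W|\le8\varphi D. \tag{2}$$

Fix $w\in W$. Put $x=|N_v\setminus N_w|$, $y=|N_w\setminus N_v|$ and $\rho=x+y=\rho(v,w)$. From $D_w-D=y-x$ we obtain
$$a_w-|S_v\cap N_w|=(b_w-b_v)+\sigma,\qquad\text{where }\ \sigma=|S_v\setminus N_w|+\frac{y-x}{4}\ge-\frac\rho4 .$$
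Thus $w$ blocks $v$ exactly when $b_v\le b_w<b_v+h-\sigma$. The set $S_v$ determines $b_v$ and $\sigma$. The key $b_w$ is independent of $S_v$, lies in a fixed translate of $\mathbb Z$, and takes each value with probability at most $4/D_w\le16/D$. Therefore
$$\Pr[w\text{ blocks }v\mid S_v]\le\frac{16}{D}\,\Big\lceil h+\frac\rho4\Big\rceil\cdot\mathbf 1[\sigma<h]. \tag{3}$$
If $\rho<8h$, the right side is at most $48h/D$.

Now let $\rho\ge8h$. Given $a_v$, the variable $|S_v\setminus N_w|$ is distributed as the number of successes in $x$ draws without replacement from $D$ items, of which $a_v\ge D/2$ are successes. Hence
$$\mathbb E[\sigma\mid a_v]\ge \frac x2+\frac{y-x}4=\frac\rho4 .$$
By Hoeffding (1963), such a variable falls at least $\lambda$ below its mean with probability at most $e^{-2\lambda^2/x}$. Taking $\lambda=\rho/8$ and using $x\le\rho$ gives
$$\Pr[\sigma<h]\le\Pr[\sigma<\rho/8]\le e^{-\rho/32}.$$
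If $x=0$, then $\sigma=\rho/4$ and this bound is trivial. Since $\rho\ge 8h\ge8$, we also have $\lceil h+\rho/4\rceil\le\rho/2$. So (3) yields
$$\Pr[w\text{ blocks }v]\le 8\rho\, e^{-\rho/32}/D. \tag{4}$$
The function $8\rho e^{-\rho/32}$ is always below 96 and decreases for $\rho\ge32$.

We now sum over $w\in W$. By (1), at most $D/r$ nodes have $\rho<r$, and they contribute at most $(48h+96)/r$. All other nodes have $\rho\ge r\ge8h$. By (2) and (4), they contribute at most $64\varphi re^{-r/32}$. The hypothesis gives $\varphi\le e^{r/512}$, so this is at most $64re^{-15r/512}$, which is below $1/r$ for $r\ge1024$. The total is at most $(48h+97)/r\le256h/r$. □

**Proof of Theorem 2:** We claim that every node satisfies
$$\mathbb E[k_v]\ge\log r_v-\log\log(4+\varphi_v)-10. \tag{5}$$
If $r_v<512\log(4+\varphi_v)$, the right side is negative. Otherwise, put $J=\lfloor\log r_v\rfloor-9$. By Lemma 4,
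$$\mathbb E[k_v]\ge\sum_{j=1}^J\Pr[g_v\ge2^j]\ge J-\frac{256\cdot2^{J+1}}{r_v}\ge J-1\ge\log r_v-11 .$$
This implies (5), because $\log\log(4+\varphi_v)\ge1$.

Summing (5) over $v$ shows that some schedule has value at least $\Phi(G)-\Lambda(G)-10n$. Lemma 3 completes the proof. □

**The error for irregular graphs.** Theorems 1 and 2 give $|\mathrm{MB}(G)-\Phi(G)|=O(n\log\log n)$ for all graphs. This estimate is best possible.

**Theorem 3.** *There are arbitrarily large graphs with $\Phi(G)=\Omega(n\log\log n)$ and $\mathrm{MB}(G)\le 6n$.*

We use the case $p=p'=1/2$ of Theorem 1.1 of Dodos & Karamanlis (2023).

**Lemma 5.** *Let $\mathcal A'$ and $\mathcal Y$ be families of subsets of a $k$-element set, and let $s$ be an integer with $0\le s\le k/2$. If $|A\cap Y|\neq s$ for all $A\in\mathcal A'$ and $Y\in\mathcal Y$, then*
$$|\mathcal A'|\,|\mathcal Y|\le2\cdot4^k\exp\Big(-\frac{2\min\{s,\,k/2-s\}^2}{58^2\,k}\Big). \qquad\square$$

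**Proof of Theorem 3:** Let $k$ be large and even, and put $L=\lfloor k^{1/5}\rfloor$ and $c=\lfloor k/(2L)\rfloor$. Let $X$ be a set of $k$ nodes. Choose a maximal family $\mathcal A$ of $(k/2)$-element subsets of $X$ with pairwise Hamming distances at least $L$. At most $k^L$ sets lie within distance $L-1$ of a given set, so
$$|\mathcal A|\ge\binom{k}{k/2}k^{-L}\ge2^kk^{-L-2}. \tag{6}$$
For each $A\in\mathcal A$, add $c$ nodes adjacent to exactly the nodes of $A$. There are no other edges. Thus $n=k+c|\mathcal A|$ and $\log n=\Theta(k)$.

Let $v$ be one of the nodes added for $A$. Nodes of $X$ are at distance at least $k/2-1$ from $v$, and nodes added for other sets are at distance at least $L$. Hence $|B(v,L)|\le c$, and so $r_v\ge L$. It follows that $\Phi(G)\ge(n-k)\log L=\Omega(n\log\log n)$.

Now run Algorithm 1. Call a round with configuration $C$ *new* if, for some $A\in\mathcal A$, the pair $(A,|A\cap C|)$ has not occurred before. Different new rounds have different sets $C\cap X$.

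Suppose there are more than $|\mathcal A|$ new rounds, and let $\mathcal Y$ consist of the sets $C\cap X$ from the first $|\mathcal A|$ of them. For $0\le s\le k/2$, define
$$\mathcal A_s=\{A\in\mathcal A:|A\cap Y|\ne s\text{ for all }Y\in\mathcal Y\}.$$
The number of further new rounds is at most $\sum_s|\mathcal A_s|$. If $c\le s\le k/2-c$, then Lemma 5 and (6) give
$$\frac{|\mathcal A_s|}{|\mathcal A|}\le2k^{2L+4}\exp\Big(-\frac{2c^2}{58^2k}\Big)\le\frac1k .$$
The last inequality holds for large $k$, because $c^2/k=\Theta(k^{3/5})$ and $L\le k^{1/5}$. There are at most $2c$ other values of $s$. In every case, then, there are at most $(2c+2)|\mathcal A|\le4n$ new rounds.

In a round that is not new, the score of each $v\notin X$ is within 1 of an earlier score of $v$. By Lemma 2, an error at $v$ in such a round leaves width 1 and is the last error at $v$. These errors account for at most $n$ mistakes. Finally, each node of $X$ suffers at most $\log(n+2)$ errors, and $k\log(n+2)\le n$ for large $k$. The total is at most $6n$. □

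## 4. Other Learning Models

**Randomized learners.** Let $\mathrm{MB}_{\rm rand}(G)$ be the optimal worst-case expected number of mistakes of a randomized learner. For a finite class, it is classical that randomization reduces the halving bound by a factor of two (Cesa-Bianchi et al., 1997). We apply this idea at each node, randomizing only when the score splits the current range fairly evenly.

**Theorem 4.** *For every graph $G$,*
$$\tfrac12\big(\Phi(G)-\Lambda(G)\big)-5n\le \mathrm{MB}_{\rm rand}(G)\le\tfrac12\Phi(G)+4n .$$

**Proof:** For the lower bound, take the schedule from the proof of Theorem 2, and let the adversary of Lemma 3 choose its answers by fair coin flips. Each round is a mistake with probability at least $1/2$. Some outcome of the coin flips therefore gives a fixed target and sequence with the required expected number of mistakes.

For the upper bound, keep the ranges of Algorithm 1. Consider a node $v$ with score $s$. Unless $\mathrm{lo}_v<s<\mathrm{hi}_v$, its next state is known, and we predict that state. Otherwise, let $\alpha=\mu/\omega_v\in(0,1/2]$, with $\mu$ as in Lemma 2. Reverse the prediction of Algorithm 1 at $v$ with probability
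$$\pi=\max\{0,\ 1-\tfrac12\log(1/\alpha)\}.$$

If Algorithm 1 is wrong at $v$, the width is multiplied by $\alpha$, and we err with probability $1-\pi\le\frac12\log(1/\alpha)$. If it is right, the width is multiplied by $1-\alpha$, and we err with probability $\pi\le\frac12\log(1/(1-\alpha))$, since $\alpha(1-\alpha)\le1/4$. In both cases, the error probability is at most half the decrease in $\log\omega_v$. So once $\omega_v\le12r_v$, the expected number of further errors at $v$ is at most $\frac12\log(12r_v)$.

In an unmarked round with $\omega_v>12r_v$, Lemmas 1 and 2 give $\mu\le3r_v$. Hence $\alpha<1/4$ and $\pi=0$. An error in such a round reduces the width to at most $3r_v$, so it occurs at most once per node. Including the marked rounds, the expected number of mistakes is at most
$$2n+\tfrac12\sum_v\log(12r_v)\le\tfrac12\Phi(G)+4n. \qquad\square$$

**Positive and negative examples.** In the model of Adiga et al. (2019), an example is a pair $(C_1,C_2)$, and its label says whether $C_2$ is the successor of $C_1$. Let $\mathrm{MB}_\pm(G)$ be the optimal deterministic mistake bound for predicting these labels. For general multiclass problems, this task can be much harder than predicting the output itself (Hanneke et al., 2023). A separation also occurs for threshold systems.

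**Theorem 5.** *Every graph satisfies*
$$\Phi(G)-\Lambda(G)-10n\le\mathrm{MB}_\pm(G)\le n\log(d_{\rm avg}+3).$$
*If $G$ is the complete graph on $n=4m$ nodes with a perfect matching removed, then $\mathrm{MB}(G)\le5n$ and $\mathrm{MB}_\pm(G)\ge m\lfloor\log m\rfloor$.*

**Proof:** The adversary of Lemma 3 can present its configuration together with one of the two successors and then give either label. This proves the lower bound. The upper bound is the halving bound (Littlestone, 1988) for the $\prod_v(d(v)+3)\le(d_{\rm avg}+3)^n$ threshold assignments.

In the stated graph, distinct nodes are at distance 2. Thus $r_v\le2$, and Theorem 1 gives $\mathrm{MB}(G)\le5n$.

Let $v'$ denote the non-neighbor of $v$, so that $\mathrm{score}(C,v)=|C|-\mathbf 1[v'\in C]$. Let $U$ contain one node from each non-adjacent pair, and give the other nodes threshold 0. The adversary plays phases $s=m+1,\dots,2m$. In phase $s$, let $A\subseteq U$ be the set of nodes whose thresholds are not yet fixed; note that $|A|\ge m$. One node of $A$ will receive threshold $s$, and the others will receive larger thresholds.

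Start with $2^{\lfloor\log m\rfloor}$ candidates for this node, and let $Q$ be half of the current candidates. Let $C_1$ consist of $\{v':v\in Q\}$ and any $s-|Q|$ nodes of $U$. The score is $s-1$ on $Q$ and $s$ on $A\setminus Q$. Let $C_2$ be correct outside $A$ and contain no node of $A$. Then $(C_1,C_2)$ is positive exactly when the node with threshold $s$ lies in $Q$.

Either label halves the candidates, so the phase forces $\lfloor\log m\rfloor$ mistakes. No score in the phase exceeds $s$, so its answers remain valid for all larger thresholds on the remaining nodes. □

## 5. Effect of Network Structure

We now evaluate the formula on three families. For the **lattice** $T(k,q,m)$, let $k,q\ge1$ and $m\ge 4q+2$. Its node set is $\mathbb Z_m^k$, and two distinct nodes are adjacent if their cyclic distance is at most $q$ in every coordinate. Its degree is $d=(2q+1)^k-1$.

**Theorem 6.**

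*(i) If $G$ is a disjoint union of cliques, then $\mathrm{MB}(G)\le4n$.*

*(ii) If $G=T(k,q,m)$, then*
$$\mathrm{MB}(G)=\frac{k}{k+1}\,n\log d\pm O_k(n).$$

*(iii) There is a constant $c_0$ such that, if $np(1-p)\ge c_0\log n$, then with probability tending to 1 the random graph $G=G(n,p)$ satisfies*
$$\mathrm{MB}(G)=n\log\big(np(1-p)\big)\pm O(n).$$

**Proof:** (i) Here $|B(v,1)|=D_v$, so $r_v=1$ and Theorem 1 applies.

(ii) Put $s=2q+1$ and $D=s^k=d+1$. If $u$ and $v$ have cyclic coordinate distances $\delta_1,\dots,\delta_k$, then $|N_u\cap N_v|=\prod_i\max\{0,s-\delta_i\}$. With $j=\max_i\delta_i$, this gives
$$2\min\{j,s\}\,s^{k-1}\le\rho(u,v)\le2kj\,s^{k-1}.$$
Consequently, for $1\le x\le D$,
$$x\,|B(v,x)|=\Theta_k(f(x)),\qquad f(x)=x\,(1+x/s^{k-1})^k .$$
At $x=D^{k/(k+1)}$ we have $x/s^{k-1}=s^{1/(k+1)}\ge1$, and hence $f(x)=\Theta_k(D)$. Since $f(x)/x$ is increasing, it follows that $r_v=\Theta_k(D^{k/(k+1)})$. The graph is regular, so Theorems 1 and 2 give the claim.

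(iii) Put $\nu=np(1-p)$. The variable $D_v-1$ is binomial with parameters $n-1$ and $p$. For $u\ne v$, the distance $\rho(u,v)$ is within 2 of a binomial variable with parameters $n-2$ and $2p(1-p)$. For large $c_0$, Chernoff bounds and a union bound show that, with probability tending to 1,
$$np/2\le D_v\le2np\quad\text{and}\quad\nu\le\rho(u,v)\le3\nu\qquad\text{for all }u\ne v .$$
Then $B(v,\lfloor\nu/2\rfloor)=\{v\}$, while $B(v,r)=V$ for $r>3\nu$. Hence $\lfloor\nu/2\rfloor\le r_v\le3\nu$. Also $\varphi_v\le4$, and Theorems 1 and 2 complete the proof. □

**Effect of dimension.** By (ii), networks of the same size and degree can have different leading coefficients. Ring lattices cost $\frac12\log d$ mistakes per node, and two-dimensional lattices cost $\frac23\log d$, up to an additive constant.

**Effect of density.** For $p\le1/2$ in the range of (iii), both $\mathrm{MB}$ and $\mathrm{MB}_\pm$ are within $O(n)$ of $n\log(d_{\rm avg}+3)$. The counting bound of Adiga et al. (2019) is therefore sharp for online learning on these graphs, including its coefficient. For $p>1/2$, the leading term of $\mathrm{MB}$ falls as edges are added, although the hypothesis space keeps growing. This is a worst-case analogue of the non-monotonic dependence on density that they observed experimentally.

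## 6. Summary and Future Work

The optimal number of mistakes in predicting a threshold SyDS is $\sum_v\log r_v$, up to $O(n)$ on graphs with locally comparable degrees and up to $O(n\log\log n)$ on all graphs. Bisection attains this value, and randomization halves it.

Three questions remain. First, Theorem 3 limits the accuracy of $\Phi$, but another efficiently computable parameter might have error $O(n)$ on every graph. Second, Theorem 5 shows that $\mathrm{MB}_\pm$ needs a different formula, which we have not determined. Third, our upper bounds apply to a single trajectory of the system, whereas our adversary resets the configuration in each round. It would be interesting to know which graphs force a comparable number of mistakes without resets.
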